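\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cS}{{\cal S}}

\begin{document}
\titlerunning{A Short Proof of the Selector Bound}
\title{A Short Proof of the Selector Bound for Group Testing
in Arbitrary Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In group testing on a hypergraph $([n],E)$, the defective set is an unknown
member of $E$. De Bonis introduced $(E,q,m,\chi)$-selectors for this problem
and bounded their size when $E$ is $d$-uniform, $1\le q\le |E|-1$, $\chi\ge1$
and $1\le m\le d+\chi\le n$. Her proof applies Lov\'asz's covering theorem to
an auxiliary hypergraph of constant-weight vectors. We prove the bound, in
this entire range, by computing one expectation: we choose the rows at random
and repair each remaining failure with a row containing a single 1. The
argument is self-contained and gives less than half of the original bound.
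We also give short derivations of the associated group testing algorithms.
\end{abstract}

\section{Introduction}
A group test asks whether a chosen subset of a population, called a
{\em pool}, contains a defective element. The aim, going back to Dorfman
\cite{dor}, is to identify the defective elements with few tests. In the
classical problem any set of at most $d$ elements may be the defective one. In
the version studied here, the defective set is known to belong to a given
hypergraph $E$, which records prior information about the population.

\smallskip
\par\noindent{\bf Related work and our contribution.}
Group testing on general hypergraphs was formulated by Gonen, Langberg and
Sprintson \cite{gls} and studied further by Vorobyev \cite{vor}. De Bonis
\cite{db} approached it through $(E,q,m,\chi)$-selectors, which extend the
selectors of De Bonis, G\c{a}sieniec and Vaccaro \cite{dgv}. Her main theorem
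\cite[Theorem~1]{db} is the following. Let $E$ be a $d$-uniform hypergraph on
$[n]$, let $\chi\ge1$ and $k=d+\chi$, and suppose that $1\le q\le|E|-1$ and
$1\le m\le k\le n$. Then there is an $(E,q,m,\chi)$-selector of size
\begin{equation}\label{eq:old}
t<\frac{2ek}{k-m+1}
\left(1+\ln\left(\binom{k-1}{k-m}\alpha(n)\right)\right),
\end{equation}
where $e$ is Euler's number and
\begin{equation}\label{eq:alpha}
\alpha(n)=\min\left\{e^q|E|\left(\frac{|E|-1}{q}\right)^{q},\;
e^{k-1}\left(\frac{n}{k-1}\right)^{k}\right\}.
\end{equation}

The proof in \cite{db}, modelled on \cite{dgv}, is the only one we know of that
covers all these parameters. It builds an auxiliary hypergraph on the vectors
of weight $\lfloor n/k\rfloor$ and shows that its covers are selectors. It then
bounds a ratio of binomial coefficients through a case distinction and a long
chain of inequalities, bounds the maximum degree, and invokes Lov\'asz's
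theorem on integral and fractional covers \cite{lov}.

Our proof needs no covering theorem, no constant-weight vectors, no degree
bound and no case distinction. It rests on the observation that a pool with one
vertex isolates that vertex in every set containing it. A failure of a random
matrix therefore costs only one extra row, and it is enough to bound the
expected number of failures. This gives (\ref{eq:old}) with the factor $2e$
replaced by $e$ (Theorem~\ref{thm:sel}).

The ingredients are not new. Expressing the selector property through subsets
of size $k-m+1$ comes from \cite{dgv,db}. Random matrices with independent
entries were used for classical selectors by Cicalese and Vaccaro
\cite[Lemma~2]{cv}, whose calculation contains our estimate (\ref{eq:miss}); see
also \cite{db16,gls}. Those arguments end with a union bound, which does not
yield (\ref{eq:old}) in its full range (see the remark after
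Theorem~\ref{thm:sel}). Repairing a random object is the standard alteration
method \cite{as}. Alon \cite{alon} used it for transversals, and Sarkar and
Colbourn \cite{sc} used it for covering arrays, adding one row for each
uncovered requirement as we do. Our contribution is to combine these
ingredients into a short proof of the whole of (\ref{eq:old}).

Sections \ref{sec:one}--\ref{sec:three} recover the algorithms of \cite{db}.
They are not needed for the proof of (\ref{eq:old}), and we claim no novelty
for the algorithms.

\section{Notations and terminology}
We write $[n]=\{1,\ldots,n\}$ and identify a hypergraph on $[n]$ with its set
$E$ of hyperedges. It is {\em $d$-uniform} if every hyperedge has $d$ vertices.
Hyperedges are denoted by $f$ and $g$, and the defective one by $f^*$. We always
assume $|E|\ge2$, so that a bound $d$ on the size of the hyperedges is at
least~1.

Besides $1+x\le e^x$, we use the standard estimate
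\begin{equation}\label{eq:binom}
\sum_{j=0}^{b}\binom aj\le\left(\frac{ea}{b}\right)^b\qquad(1\le b\le a),
\end{equation}
which holds because $(b/a)^b\sum_{j\le b}\binom aj\le(1+b/a)^a\le e^b$.

\section{Non-adaptive group testing and isolation}
A pool tests positive if it meets $f^*$, and negative otherwise. A
{\em non-adaptive} algorithm is a list of pools fixed in advance. We identify
it with the binary matrix whose rows are the characteristic vectors of the
pools. An algorithm with several {\em stages} uses one such list per stage,
chosen in the light of the earlier responses. A two-stage algorithm is
{\em trivial} if its second stage tests only single vertices.

A hyperedge is {\em discarded} if it meets a negative pool, and {\em survives}
otherwise. In particular, $f^*$ always survives.

A pool $T$ {\em isolates $v$ in $S$} if $T\cap S=\{v\}$. Given a list of pools,
we say that $v$ is {\em isolated in $S$} if some pool of the list isolates it
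in $S$.

\section{Selectors for arbitrary hypergraphs}\label{sec:def}
We recall the definition from \cite{db}. Let $E$ be $d$-uniform, let
$1\le q\le|E|-1$ and $\chi\ge1$, and put $k=d+\chi$. Adjoin dummy vertices
$n+1,\ldots,n+\chi$ to $[n]$. For distinct $f,g_1,\ldots,g_q\in E$, form the set
consisting of $f$ and the $\chi$ smallest elements of
\[
\bigl((g_1\cup\cdots\cup g_q)\setminus f\bigr)\cup\{n+1,\ldots,n+\chi\}.
\]
Let $\cS(E,q,\chi)$ be the family of all the $k$-element sets formed in this
way.

\begin{definition}
Let $1\le m\le k\le n$. A binary matrix with $t$ rows and one column per vertex
is an $(E,q,m,\chi)$-selector of size $t$ if, for each $S\in\cS(E,q,\chi)$, the
submatrix formed by the columns in $S$ contains at least $m$ distinct rows of
the identity matrix $I_k$.
\end{definition}

Dummy vertices have their own columns, which can be deleted if no member of
$\cS(E,q,\chi)$ uses them. A row restricts to a row of $I_k$ on $S$ exactly when
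its pool isolates a vertex in $S$. Hence the definition asks that each
$S\in\cS(E,q,\chi)$ have fewer than $k-m+1$ non-isolated vertices.

\section{Upper bound on the size of $(E,q,m,\chi)$-selectors}
The way in which the sets arise from $E$ plays no role in the construction, so
we state it for an arbitrary family.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $1\le s\le k$ be integers and let $N\ge1$. Let $\cS$ be a family
of at most $N$ subsets of a finite set, each of size at most $k$. There is a
list of
\[
t<\frac ks\left(2+e\ln\left(\binom{k-1}{s-1}N\right)\right)
\]
pools for which every $S\in\cS$ has fewer than $s$ non-isolated vertices.
\end{theorem}

\begin{proof}
Put $D=\binom{k-1}{s-1}N$ and $r=\lceil\frac{ek}{s}\ln D\rceil$. Draw $r$ pools,
placing each vertex in each pool independently with probability $1/k$. For
$S\in\cS$ and $A\subseteq S$ with $|A|=s$, say that the pair $(S,A)$ is
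{\em missed} if no vertex of $A$ is isolated in $S$.

One pool isolates a given vertex of $S$ with probability at least
$\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$, and it cannot isolate two. Therefore
\begin{equation}\label{eq:miss}
\Pr[(S,A)\mbox{ is missed}]\le\left(1-\frac{s}{ek}\right)^{r}\le e^{-rs/(ek)},
\end{equation}
which is at most $1/D$. There are at most $\binom ksN=\frac ksD$ pairs, so the
expected number of missed pairs is at most $k/s$. Fix an outcome with at most
$k/s$ missed pairs, and for each missed pair $(S,A)$ add a pool $\{v\}$ with
$v\in A$. Now no pair is missed, so no $S\in\cS$ has $s$ non-isolated vertices.
The number of pools is at most
\[
r+\frac ks<\frac{ek}{s}\ln D+1+\frac ks\le\frac ks\,(2+e\ln D).
\]
\qed
\end{proof}

To obtain the theorem of De Bonis it remains to count the sets.

\begin{theorem}\label{thm:sel}
Let $E$ be a $d$-uniform hypergraph on $[n]$. Let $q,m,\chi$ be positive
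integers with $q\le|E|-1$ and $m\le k=d+\chi\le n$, and let $\alpha(n)$ be as in
(\ref{eq:alpha}). There is an $(E,q,m,\chi)$-selector of size
\[
t<\frac{k}{k-m+1}
\left(2+e\ln\left(\binom{k-1}{k-m}\alpha(n)\right)\right).
\]
Since $2<e$, this is less than half of the right-hand side of (\ref{eq:old}).
\end{theorem}

\begin{proof}
A set $S\in\cS(E,q,\chi)$ is determined by $f$ and $\{g_1,\ldots,g_q\}$. It is
also determined by $S\cap[n]$, since its other elements are the first
$k-|S\cap[n]|$ dummy vertices. By (\ref{eq:binom}) and $(1-1/k)^k\le1/e$, the
numbers of possibilities for these two descriptions are at most
\begin{align}
|E|\binom{|E|-1}{q}&\le e^q|E|\left(\frac{|E|-1}{q}\right)^q,\label{eq:c1}\\
\sum_{j=0}^{k}\binom nj\le\left(\frac{en}{k}\right)^k
&\le e^{k-1}\left(\frac{n}{k-1}\right)^k,\label{eq:c2}
\end{align}
respectively. Thus $|\cS(E,q,\chi)|\le\alpha(n)$. Apply Theorem~\ref{thm:main}
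with $N=\alpha(n)$ and $s=k-m+1$. \qed
\end{proof}

\begin{remark}
The union bound alone reaches (\ref{eq:old}) when $m<k$, but it can fail when
$m=k$. Let $E$ consist of two disjoint $d$-sets, and take $q=\chi=1$ and $m=k$.
Then $\alpha(n)\le2e$, so (\ref{eq:old}) requires $t<15k$. Draw $t<15k$ pools
independently from any one distribution, fix $S\in\cS(E,1,1)$, and let $\pi_v$
be the probability that a pool isolates $v$ in $S$. Since
$\sum_{v\in S}\pi_v\le1$, convexity gives
\[
\sum_{v\in S}(1-\pi_v)^t\ge k(1-1/k)^{15k}\ge4^{-15}k .
\]
For large $k$, the failure probabilities therefore add up to more than~1. The
repair step handles this case together with all the others.
\end{remark}

\subsection{A non-adaptive algorithm for general hypergraphs}\label{sec:one}
Theorem~\ref{thm:main} and estimate (\ref{eq:miss}) allow sets of size less than
$k$. Non-uniform hypergraphs can therefore be treated without padding their
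hyperedges. The following result is \cite[Theorem~2]{db}, and its proof is
essentially the random coding argument of \cite{gls}.

\begin{theorem}\label{thm:one}
Let the hyperedges of $E$ have size at most $d$, and let $p$ be an integer with
$1\le p\le d$. There is a non-adaptive algorithm with
$\lceil\frac{2e(d+p)}{p}\ln|E|\rceil=O(\frac dp\log|E|)$ tests that discards
every $g\in E$ with $|g\setminus f^*|\ge p$.
\end{theorem}

\begin{proof}
For each ordered pair of hyperedges $f,g$ with $|g\setminus f|\ge p$, choose a
$p$-element set $A\subseteq g\setminus f$ and let $S=f\cup A$. Draw the stated
number $r$ of random pools as above, with $k=d+p$ and $s=p$. By
(\ref{eq:miss}), each of these fewer than $|E|^2$ pairs $(S,A)$ is missed with
probability at most $|E|^{-2}$. Hence some outcome misses none of them. When
$f=f^*$, a pool that isolates a vertex of $A$ in $S$ is negative and meets $g$.
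\qed
\end{proof}

In particular, if $|g\setminus f|\ge p$ for all distinct $f,g\in E$, then $f^*$
is the only survivor.

\subsection{A two-stage algorithm for general hypergraphs}
The next theorem is \cite[Theorem~3]{db}, with the cost of the first stage
halved.

\begin{theorem}\label{thm:two}
Let $E$ be a hypergraph on $[n]$ with hyperedges of size at most $d$. Let
$q\le|E|-1$ and $\chi$ be positive integers such that
$|(g_1\cup\cdots\cup g_q)\setminus f|\ge\chi$ for all distinct
$f,g_1,\ldots,g_q\in E$, and put $k=d+\chi$. There is a trivial two-stage
algorithm that finds $f^*$ with fewer than
\[
\frac k\chi\left(2+e\ln\left(\binom{k-1}{\chi-1}\alpha(n+d-1)\right)\right)+dq
\]
tests.
\end{theorem}

\begin{proof}
Form the sets $S=f\cup A$, where $A$ consists of the $\chi$ smallest elements of
$(g_1\cup\cdots\cup g_q)\setminus f$. Taking $f$ non-empty in the hypothesis
shows that $\chi\le n-1$, so $k\le n+d-1$. The sets $S$ are subsets of $[n+d-1]$
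of size at most $k$. By (\ref{eq:c1}) and (\ref{eq:c2}), there are at most
$\alpha(n+d-1)$ of them.

In the first stage, test the pools given by Theorem~\ref{thm:main} with
$s=\chi$. For any $q$ hyperedges other than $f^*$, some vertex of the
corresponding set $A$ is isolated in $f^*\cup A$. The isolating pool is negative
and discards one of these $q$ hyperedges. So at most $q$ hyperedges survive,
$f^*$ included. In the second stage, test their at most $dq$ vertices
individually. \qed
\end{proof}

\subsection{A three-stage algorithm for general hypergraphs}\label{sec:three}
Finally, we include the algorithm of \cite[Theorem~4]{db}, which needs only
Theorem~\ref{thm:one}.

\begin{theorem}\label{thm:three}
Let the hyperedges of $E$ have size at most $d$, and let $b$ be an integer with
$1\le b\le d$. There is a three-stage algorithm that finds $f^*$ with
$O((\frac db+b)\log|E|+d)$ tests.
\end{theorem}

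\begin{proof}
In the first stage, apply Theorem~\ref{thm:one} with $p=b$, and let $g$ be a
survivor of maximum size. Then $|f^*\setminus g|\le|g\setminus f^*|<b$. In the
second stage, test the vertices of $g$ individually, which reveals $f^*\cap g$.

The set $f^*\setminus g$ belongs to the hypergraph
$E'=\{f\setminus g: f\in E,\ |f\setminus g|<b\}$ on $[n]\setminus g$. If
$|E'|=1$, we are done. Otherwise, in the third stage, apply
Theorem~\ref{thm:one} to $E'$ with $p=1$ and with $b$ in place of $d$. Every
survivor is a subset of $f^*\setminus g$, and $f^*\setminus g$ itself survives,
so it is the largest survivor. The three stages use $O(\frac db\log|E|)$, at
most $d$, and $O(b\log|E|)$ tests, respectively. \qed
\end{proof}

Taking $b=\lceil\sqrt d\,\rceil$ gives $O(\sqrt d\log|E|+d)$ tests, the bound
announced in the introduction of \cite{db}. The term $d$ is absent from the
statement of \cite[Theorem~4]{db}, but it cannot be omitted: when $E$ consists
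of all $d$-subsets of $[d+1]$, every algorithm needs $d$ tests in the worst case
\cite[proof of Theorem~4]{gls}.

\end{document}
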